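# Which Substitution Lemmas Follow from the Axioms of Decorated Traversable Monads?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dunn, Tannen and Zdancewic proposed *decorated traversable monads* (DTMs) as an axiomatic replacement for induction on raw syntax with binders, and left the adequacy of the axioms to experiment. We study this question for a logic of generic lemmas that expresses opening, closing, substitution, free variables and local closure. A sentence true for all binding signatures is true in all DTMs, provided its equational hypotheses only compare renamings of universally quantified terms. Two cancellation axioms extend this result to a wider class of hypotheses, called *aligned*. For a class of universal sentences, called *laws*, validity is decidable in the locally nameless and de Bruijn encodings when the hypotheses are aligned. The restrictions on hypotheses cannot be dropped: a standard locally nameless lemma fails in a DTM, no finite set of laws closes the gap, and laws with one unrestricted equational hypothesis are undecidable.

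## 1 Introduction

A mechanized account of a language with binders rests on dozens of small facts about substitution, and these facts look the same in every language. Dunn, Tannen and Zdancewic [1, 2] derive them from four equations about one recursion combinator. A model of those equations is a DTM. The authors recovered the infrastructure lemmas of LNgen [4] in this way, and they reported meeting no locally nameless lemma beyond the reach of the method. They treated its general adequacy as an empirical matter [1, §4.1].

There is room for doubt, because many DTMs are not made of trees and have no structural induction principle. A user who cannot prove a lemma does not know whether the lemma is false, the axioms are too weak, or the proof has simply not been found. This paper settles the matter for a large class of lemmas and shows what goes wrong outside it.

**Contributions.** We prove three groups of results.

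- **Completeness** (Theorem 3.4). A *flat* sentence that holds for every binding signature holds in every DTM. Flatness constrains only the equations between terms that a sentence assumes. Conclusions and side conditions on occurrences are arbitrary. The same is true of the more general *aligned* sentences and *cancellative* DTMs.
- **Decidability** (Theorem 4.2). Validity of aligned laws is decidable whenever the variable encoding has a decidable first-order theory. A flat law about the usual locally nameless operations holds in every DTM as soon as it holds for the untyped lambda calculus (Corollary 4.3).
- **Limits** (Theorems 5.1–5.3). A standard auxiliary lemma of locally nameless developments is independent of the DTM axioms. No finite set of additional laws makes the axioms complete for all laws, and the valid laws are not recursively enumerable.

Completeness is meant semantically: a sentence follows from the axioms if it holds in all their set-theoretic models. The proofs have not been mechanized.

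**Layout.** Section 2 recalls DTMs and defines the logic. Section 3 proves completeness, Section 4 gives the decision procedure, and Section 5 proves the negative results. Section 6 discusses earlier work and Section 7 concludes. Two lemmas about monoids are proved in the appendix.

## 2 Generic Lemmas about Syntax

Fix a monoid $(W,\cdot,1_W)$ of binding contexts, whose elements we call *depths*. For a function $g$ on $W\times A$, put $(g\odot w)(w',a)=g(w\cdot w',a)$.

**Definition 2.1** ([1, Definition 4.1]). A *DTM* is a set-forming operation $T$ with $\mathrm{ret}:A\to TA$ and, for each applicative functor $F$,
$$\mathrm{binddt}_F:(W\times A\to F(TB))\to TA\to F(TB).$$
These satisfy the following equations, where $\theta:F\Rightarrow G$ is any applicative morphism.
$$\begin{aligned}
&\mathrm{binddt}_{\mathrm{Id}}\,(\lambda(w,a).\,\mathrm{ret}\,a)=\mathrm{id} &&\text{(K1)}\\
&\mathrm{binddt}_F\,f\,(\mathrm{ret}\,a)=f(1_W,a) &&\text{(K2)}\\
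&\mathrm{map}^F(\mathrm{binddt}_G\,g)\circ\mathrm{binddt}_F\,f=\mathrm{binddt}_{FG}\big(\lambda(w,a).\,\mathrm{map}^F(\mathrm{binddt}_G(g\odot w))(f(w,a))\big) &&\text{(K3)}\\
&\theta\circ\mathrm{binddt}_F\,f=\mathrm{binddt}_G\,(\theta\circ f) &&\text{(K4)}
\end{aligned}$$

By [1, Theorem 4.2], a DTM is equivalently a monad with a compatible traversal $\mathrm{dist}$ and decoration $\mathrm{dec}:TA\to T(W\times A)$. The presentations are related by
$$\mathrm{binddt}_F\,f=\mathrm{map}^F(\mathrm{join})\circ\mathrm{dist}_F\circ\mathrm{map}\,f\circ\mathrm{dec}.\tag{2.1}$$

We use two instances of the combinator. *Substitution* is $\mathrm{sub}\,f=\mathrm{binddt}_{\mathrm{Id}}\,f$. The set of *occurrences* of $t$ is $\mathrm{occ}\,t=\mathrm{binddt}_K(\lambda z.\{z\})\,t$, where $K$ is the constant applicative functor on finite sets under union. For substitution, (K3) reads
$$\mathrm{sub}\,g\,(\mathrm{sub}\,f\,t)=\mathrm{sub}\,\big(\lambda(w,a).\,\mathrm{sub}\,(g\odot w)\,(f(w,a))\big)\,t.\tag{2.2}$$

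A *binding signature* $\Sigma$ is a possibly infinite set of constructors, each with a finite list $(d_1,\dots,d_n)$ of depths. The finite trees over $\Sigma$ with leaves $\mathsf{Var}\,a$ form a DTM $T_\Sigma$ [1], in which
$$\mathrm{sub}\,f\,(c(t_1,\dots,t_n))=c(\mathrm{sub}\,(f\odot d_1)\,t_1,\dots,\mathrm{sub}\,(f\odot d_n)\,t_n).$$
The depth of an occurrence is the product of the depths along its path. We call $T_\Sigma$ a *syntax*. For $W=(\mathbb N,+,0)$, the lambda calculus $\Lambda$ has $\mathsf{App}$ with depths $(0,0)$ and $\mathsf{Lam}$ with depth $(1)$.

### 2.1 Shapes

We rely on the representation theorem for traversals [7; 8, §5]. It says that every traversable functor is naturally isomorphic to $A\mapsto\sum_{s\in S}A^{|s|}$, with each $|s|$ finite, in such a way that $\mathrm{dist}$ sequences the effects at the positions from left to right. We call $s$ a *shape* and write elements as $s\langle a_1,\dots,a_n\rangle$. In a DTM, put
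$$s[u_1,\dots,u_n]=\mathrm{join}\,(s\langle u_1,\dots,u_n\rangle).$$

**Lemma 2.2.** Each shape $s$ of a DTM has depths $d_1,\dots,d_n\in W$, where $n=|s|$, such that the following hold.

- **(a)** $\mathrm{occ}\,s\langle\vec a\rangle=\{(d_i,a_i): i\le n\}$ and $\mathrm{sub}\,f\,s\langle\vec a\rangle=s[f(d_1,a_1),\dots,f(d_n,a_n)]$.
- **(b)** $\mathrm{ret}\,a=\iota\langle a\rangle$ for a unary shape $\iota$ of depth $1_W$, and $s[\mathrm{ret}\,a_1,\dots,\mathrm{ret}\,a_n]=s\langle\vec a\rangle$.
- **(c)** $\mathrm{occ}(\mathrm{sub}\,f\,t)=\{(w\cdot w',b):(w,a)\in\mathrm{occ}\,t,\ (w',b)\in\mathrm{occ}\,f(w,a)\}$.
- **(d)** $\mathrm{sub}\,f\,s[\vec u]=s[\mathrm{sub}\,(f\odot d_1)\,u_1,\dots,\mathrm{sub}\,(f\odot d_n)\,u_n]$ and $\mathrm{occ}\,s[\vec u]=\{(d_i\cdot w,a): i\le n,\ (w,a)\in\mathrm{occ}\,u_i\}$.

*Proof.* Deleting the annotations from $\mathrm{dec}\,s\langle1,\dots,n\rangle$ returns $s\langle1,\dots,n\rangle$, by the counit law for decorations. So this element has the form $s\langle(d_1,1),\dots,(d_n,n)\rangle$. By naturality, $\mathrm{dec}\,s\langle\vec a\rangle=s\langle(d_1,a_1),\dots,(d_n,a_n)\rangle$. Now (2.1) gives (a), and it also gives
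$$\mathrm{binddt}_K\,h\,t=\bigcup_{z\in\mathrm{occ}\,t}h(z).$$
This formula and (K3), with $F=\mathrm{Id}$ and $G=K$, give (c).

By naturality, the shape of $\mathrm{ret}\,a$ does not depend on $a$. Equation (K2) for the constant applicative functor on lists shows that this shape has one position, of depth $1_W$. The rest of (b) is the monad law $\mathrm{join}\circ\mathrm{map}\,\mathrm{ret}=\mathrm{id}$.

Finally, $s[\vec u]=\mathrm{sub}\,(\lambda(w,u).u)\,s\langle\vec u\rangle$, so (d) follows from (2.2), (a) and (c). ∎

### 2.2 A Logic of Generic Lemmas

An *encoding* $\mathbb D$ is a many-sorted first-order structure with nonempty sorts. Its sorts include $W$, with the monoid operations, and a set $V$ of variables. We write $e$ for its terms and $\varphi$ for its formulas, and call these *data* terms and formulas.

The *locally nameless encoding* has $W=\mathbb N$ with $0,1,+,<$, a countably infinite set $\mathbb A$ of atoms, and finite sets of atoms with membership. Its variables are $V=\mathbb A+\mathbb N$, with injections $\mathsf{fvar}$ and $\mathsf{bvar}$. It is interpretable in the disjoint union of Presburger arithmetic and the weak monadic theory of an infinite set, so its theory is decidable. The *de Bruijn encoding* is Presburger arithmetic with truncated subtraction, taking $V=W=\mathbb N$.

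**Definition 2.3.** *Expressions* and *formulas* are given by
$$\begin{aligned}
E&::=X(\vec e)\mid\mathrm{ret}\,e\mid\mathsf{if}\ \varphi\ \mathsf{then}\ E\ \mathsf{else}\ E\mid\mathrm{sub}\,(\lambda wv.E)\,E\\
A&::=\varphi\mid E=E\mid\neg A\mid A\wedge A\mid\forall y.A\mid\forall(w,v)\in E.\,A\mid\forall X.A
\end{aligned}$$
In a DTM $T$, expressions denote elements of $TV$. A *term variable* $X$ ranges over functions from a fixed list of data sorts to $TV$. It is *plain* if that list is empty. The variable $y$ ranges over a data sort, and $(w,v)$ ranges over $\mathrm{occ}\,E$. The other connectives and quantifiers are defined as usual.

The locally nameless operations are abbreviations:
$$\begin{aligned}
\mathrm{open}_k\,u\,t&=\mathrm{sub}\,(\lambda wv.\ \mathsf{if}\ v=\mathsf{bvar}(k+w)\ \mathsf{then}\ u\ \mathsf{else}\ \mathrm{ret}\,v)\,t\\
\mathrm{close}_k\,x\,t&=\mathrm{sub}\,(\lambda wv.\ \mathsf{if}\ v=\mathsf{fvar}\,x\ \mathsf{then}\ \mathrm{ret}(\mathsf{bvar}(k+w))\ \mathsf{else}\ \mathrm{ret}\,v)\,t\\
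\mathrm{subst}\,x\,u\,t&=\mathrm{sub}\,(\lambda wv.\ \mathsf{if}\ v=\mathsf{fvar}\,x\ \mathsf{then}\ u\ \mathsf{else}\ \mathrm{ret}\,v)\,t\\
\mathrm{LC}_k\,t&\iff\forall(w,v)\in t.\ \forall m.\ (v=\mathsf{bvar}\,m\to m<k+w)\\
x\notin\mathrm{fv}\,t&\iff\forall(w,v)\in t.\ v\ne\mathsf{fvar}\,x
\end{aligned}$$
So are de Bruijn shifting and instantiation, where $\sigma$ is a term variable with one parameter:
$$\begin{aligned}
{\uparrow^k}t&=\mathrm{sub}\,(\lambda wv.\ \mathsf{if}\ v<w\ \mathsf{then}\ \mathrm{ret}\,v\ \mathsf{else}\ \mathrm{ret}(v+k))\,t\\
t[\sigma]&=\mathrm{sub}\,(\lambda wv.\ \mathsf{if}\ v<w\ \mathsf{then}\ \mathrm{ret}\,v\ \mathsf{else}\ {\uparrow^w}\sigma(v-w))\,t
\end{aligned}$$
The logic has no symbols for particular constructors or for the size of a term, since a DTM provides neither.

**Example 2.4.** The universal closures of the following are familiar lemmas. An atom $x$ used as a term means $\mathrm{ret}(\mathsf{fvar}\,x)$.
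$$\begin{aligned}
&\mathrm{LC}_0\,u\to\mathrm{subst}\,x\,u\,(\mathrm{open}_k\,r\,t)=\mathrm{open}_k\,(\mathrm{subst}\,x\,u\,r)\,(\mathrm{subst}\,x\,u\,t) &&\text{(L1)}\\
&\mathrm{LC}_0\,t\to\exists u.\ (x\notin\mathrm{fv}\,u\wedge t=\mathrm{open}_0\,x\,u) &&\text{(L2)}\\
&x\notin\mathrm{fv}\,t\wedge x\notin\mathrm{fv}\,u\wedge\mathrm{open}_k\,x\,t=\mathrm{open}_k\,x\,u\to t=u &&\text{(L3)}\\
&i\ne j\wedge\mathrm{open}_j\,r\,t=\mathrm{open}_i\,u\,(\mathrm{open}_j\,r\,t)\to t=\mathrm{open}_i\,u\,t &&\text{(L4)}
\end{aligned}$$

## 3 Completeness

### 3.1 Flat and Aligned Hypotheses

A *head* $H$ is an expression $X(\vec e)$. Write $H\{f\}$ for $\mathrm{sub}\,f\,H$. The *normal forms* are
$$N::=\mathrm{ret}\,e\mid\mathsf{if}\ \varphi\ \mathsf{then}\ N\ \mathsf{else}\ N\mid H\{\lambda wv.N\}.$$
To normalize an expression, work from the inside out. Replace $H$ by $H\{\lambda wv.\mathrm{ret}\,v\}$, and replace $\mathrm{sub}\,f\,N$ by $f*N$, defined by recursion on $N$ (renaming bound data variables as needed):
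$$\begin{aligned}
f*\mathrm{ret}\,e&=f(1_W,e)\\
f*(\mathsf{if}\ \varphi\ \mathsf{then}\ N\ \mathsf{else}\ N')&=\mathsf{if}\ \varphi\ \mathsf{then}\ f*N\ \mathsf{else}\ f*N'\\
f*H\{\lambda wv.N\}&=H\{\lambda wv.\,(f\odot w)*N\}
\end{aligned}$$
By (K1), (K2) and (2.2), normalization preserves meaning in every DTM.

**Definition 3.1.** A normal form is *flat* if, in each of its subexpressions $H\{\lambda wv.N\}$, the body $N$ contains no term variable. *Alignment* is the least symmetric relation $\sim$ on normal forms such that:

- **(A1)** $N\sim N'$ if both are flat;
- **(A2)** $\mathrm{ret}\,e\sim N$ for every $N$;
- **(A3)** $H\{\lambda wv.N\}\sim H\{\lambda wv.N'\}$ if $N\sim N'$;
- **(A4)** $(\mathsf{if}\ \varphi\ \mathsf{then}\ N_1\ \mathsf{else}\ N_2)\sim N'$ if $N_1\sim N'$ and $N_2\sim N'$.

Flat forms are renamings, possibly depending on depth. They include all composites of closing, shifting and opening by an atom. Alignment also allows proper substitutions, when the two sides apply them to the same term or one side is a variable.

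**Definition 3.2.** An *equational hypothesis* of a sentence is an equation $E=E'$ that occurs negated in its negation normal form. A sentence is *flat* if each equational hypothesis mentions only term variables that are universally quantified in that form, and both of its sides have flat normal forms. It is *aligned* if the same condition on variables holds and the two normal forms are aligned.

Sentences (L1) and (L2) have no equational hypotheses, so they are flat. Sentence (L3) is also flat. Sentence (L4) is not flat, but it is aligned. Both sides of its hypothesis have head $t$, so (A3) applies. After splitting conditionals, each pair of branches falls under (A1), under (A2), or under (A3) with head $r$ followed by (A2).

**Definition 3.3.** A DTM is *cancellative* if the following hold for all $t\in TV$ and $f,g:W\times V\to TV$.

- **(C1)** If $\mathrm{sub}\,f\,t=\mathrm{sub}\,g\,t$, then $f$ and $g$ agree on $\mathrm{occ}\,t$.
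- **(C2)** If $\mathrm{sub}\,f\,t=\mathrm{ret}\,a$, then $t=\mathrm{ret}\,b$ for some $b$.

Every syntax is cancellative, by structural induction.

### 3.2 From Syntax to Arbitrary DTMs

**Theorem 3.4 (Completeness).** Fix any encoding, and let $\Phi$ be a sentence true in every syntax.

1. If $\Phi$ is flat, it is true in every DTM.
2. If $\Phi$ is aligned, it is true in every cancellative DTM.

The proof covers a given DTM $T$ by a syntax $\widehat T$. Its signature has one constructor $c_s$ for each shape $s\ne\iota$ of $T$, with the depths of $s$. Define $\pi:\widehat TV\to TV$ and $\gamma:TV\to\widehat TV$ by
$$\begin{aligned}
\pi(\mathsf{Var}\,a)&=\mathrm{ret}\,a, & \pi(c_s(t_1,\dots,t_n))&=s[\pi t_1,\dots,\pi t_n],\\
\gamma(\iota\langle a\rangle)&=\mathsf{Var}\,a, & \gamma(s\langle a_1,\dots,a_n\rangle)&=c_s(\mathsf{Var}\,a_1,\dots,\mathsf{Var}\,a_n)\quad(s\neq\iota).
\end{aligned}$$
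Thus $\gamma$ regards an entire term of $T$ as a single constructor applied to variables. A valuation $\rho$ assigns values to data variables and term variables. We write $\pi\rho$ and $\gamma\rho$ for the result of composing its term part with $\pi$ or $\gamma$.

**Lemma 3.5.** We have $\pi\gamma=\mathrm{id}$, and both maps preserve $\mathrm{occ}$. Moreover $\pi[\![E]\!]_\rho=[\![E]\!]_{\pi\rho}$ for every expression $E$ and valuation $\rho$ in $\widehat T$.

*Proof.* The first equation is Lemma 2.2(b). By Lemma 2.2(d), the operations $s[-]$ obey the recursion equations that $\mathrm{sub}$ and $\mathrm{occ}$ satisfy on constructors. Induction on $t$ therefore gives $\mathrm{occ}(\pi t)=\mathrm{occ}\,t$ and, for all $f$,
$$\pi(\mathrm{sub}\,f\,t)=\mathrm{sub}\,(\pi\circ f)\,(\pi t).$$
Hence $\mathrm{occ}(\gamma t)=\mathrm{occ}(\pi\gamma t)=\mathrm{occ}\,t$. The last assertion follows by induction on $E$. ∎

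So $\pi$ carries conclusions from $\widehat T$ to $T$. Hypotheses must travel in the other direction, and $\gamma$ does not commute with substitution in general. This is the reason for Definition 3.1.

**Lemma 3.6.** Suppose that $N,N'$ are flat, or that $N\sim N'$ and $T$ is cancellative. For each valuation $\rho$ in $T$,
$$[\![N]\!]_\rho=[\![N']\!]_\rho\quad\Longrightarrow\quad[\![N]\!]_{\gamma\rho}=[\![N']\!]_{\gamma\rho}.$$

*Proof.* A body without term variables denotes $\mathrm{ret}\circ h$ for some $h:W\times V\to V$ that does not depend on the DTM. By Lemma 2.2(a) and (b),
$$\mathrm{sub}\,(\mathrm{ret}\circ h)\,s\langle\vec a\rangle=s\langle h(d_1,a_1),\dots,h(d_n,a_n)\rangle.$$
Such a substitution therefore commutes with $\gamma$. It follows that $[\![N]\!]_{\gamma\rho}=\gamma[\![N]\!]_\rho$ for every flat $N$, which proves the flat case.

For the aligned case, use induction on the derivation of $N\sim N'$, for all $\rho$ at once. Rule (A1) has just been treated, and symmetry is immediate. In (A4), the two valuations select the same branch.

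For (A3), let $t=[\![H]\!]_\rho$. By (C1), the two bodies agree in $T$ at each $(w,v)\in\mathrm{occ}\,t$. By induction they agree in $\widehat T$ at each such pair. Since $\mathrm{occ}(\gamma t)=\mathrm{occ}\,t$, the two substitutions agree on $\gamma t$.

For (A2), use a further induction on $N$. The only new case is $N=H\{\lambda wv.N_0\}$. By (C2), $[\![H]\!]_\rho=\mathrm{ret}\,b$ for some $b$, and so $[\![H]\!]_{\gamma\rho}=\mathsf{Var}\,b$. In both DTMs, $N$ then has the value of $N_0$ at $(1_W,b)$, and the induction hypothesis applies. ∎

*Proof of Theorem 3.4.* Let $T$ be a DTM, cancellative in case 2. Put $\Phi$ in negation normal form with distinct bound variables, treating negated equations as atomic. Call a valuation in $\widehat T$ *good* if the universally quantified term variables take all their values in the image of $\gamma$. We prove, for each subformula $A$ and each good $\rho$, that
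$$\widehat T,\rho\models A\quad\Longrightarrow\quad T,\pi\rho\models A.\tag{3.1}$$

Data formulas have the same meaning on both sides, and equations are preserved by Lemma 3.5.

Consider a negated equation. Since $\rho$ is good, it agrees with $\gamma\pi\rho$ on the variables of that equation. If the equation held under $\pi\rho$, it would therefore hold under $\rho$, by Lemma 3.6.

Conjunction, disjunction and data quantifiers are immediate. Both kinds of occurrence quantifier range over the same set on the two sides, by Lemma 3.5.

For $\exists X$, apply $\pi$ to the witness. For $\forall X$, take any value $\xi$ for $X$ in $T$ and instantiate $X$ in $\widehat T$ by $\gamma\circ\xi$. The valuation stays good, and $\pi\circ\gamma\circ\xi=\xi$.

This proves (3.1). Since $\widehat T$ is a syntax, it satisfies $\Phi$, and hence so does $T$. ∎

## 4 A Decision Procedure

We now restrict the quantifier structure, keeping the form in which infrastructure lemmas are usually stated.

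**Definition 4.1.** *Checks* are the formulas
$$C::=\varphi\mid E=E\mid C\wedge C\mid C\vee C\mid\forall(w,v)\in E.\,C\mid\forall y.\,C,$$
where in the last case all term variables of $C$ must be plain. A *law* is the universal closure of a Boolean combination of checks. That combination is its *matrix*.

Local closure, freshness and cofinite conditions such as $\forall x\notin L.\ \mathrm{LC}_0(\mathrm{open}_0\,x\,t)$ are checks. Sentences (L1), (L3) and (L4) are laws. So are (C1) and (C2), with $f,g$ taken as term variables with two parameters. The conclusion of (C2) can be written
$$(\forall(w,v)\in t.\ t=\mathrm{ret}\,v)\wedge\neg(\forall(w,v)\in t.\ \mathrm{false}).$$

**Theorem 4.2 (Decidability).** Suppose the first-order theory of the encoding is decidable. Then it is decidable whether a given aligned law holds in every syntax. If it does not, it fails for some finite signature.

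By Theorem 3.4, the same algorithm decides whether a flat law follows from the DTM axioms, and whether an aligned law follows from them together with (C1) and (C2).

*Proof.* **Step 1: shallow counterexamples.** Call a valuation in a syntax *shallow* if every value of every term variable is either a variable or a constructor applied to variables. Suppose the matrix $B$ fails in a syntax $T$ under $\rho$. As $T$ is cancellative, (3.1) shows that $B$ fails in $\widehat T$ under the shallow valuation $\gamma\rho$. It thus suffices to decide whether $\neg B$ has a shallow solution in some syntax.

**Step 2: frames.** A *frame* consists of:

- a set $S$ of shapes with an element $\iota$, and a set $P$ of positions with an element $p_0$;
- a map $\mathrm{own}:P\to S$ with finite fibres and $\mathrm{own}^{-1}(\iota)=\{p_0\}$;
- a map $\mathrm{dep}:P\to W$ with $\mathrm{dep}\,p_0=1_W$;
- for each term variable $X$ of $B$, with parameter domain $D_X$, maps $\mathrm{sh}_X:D_X\to S$ and $\mathrm{lab}_X:D_X\times P\to V$.

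After ordering each fibre, a frame determines a signature. Its constructors are the shapes $s\ne\iota$, and their arguments are indexed by $\mathrm{own}^{-1}(s)$, with depths given by $\mathrm{dep}$. The frame also determines a shallow valuation: $X(\vec d)$ has shape $\mathrm{sh}_X(\vec d)$ and carries the variable $\mathrm{lab}_X(\vec d,p)$ at each position $p$ of that shape. Here the shape $\iota$ means a bare variable. Every shallow valuation arises in this way.

**Step 3: translation.** We translate each check $C$ into a first-order formula $C^\circ$ about frames and data. For $H=X(\vec e)$, use the abbreviations
$$\mathrm{sh}\,H=\mathrm{sh}_X(\vec e),\qquad H_p=(\mathrm{dep}\,p,\ \mathrm{lab}_X(\vec e,p)),$$
and let $\forall p\in H.\,\psi$ mean $\forall p.\,(\mathrm{own}\,p=\mathrm{sh}\,H\to\psi)$. For normal forms and a formula $\psi(w,v)$, define
$$\begin{aligned}
\mathrm{All}(\mathrm{ret}\,e,\psi)&=\psi(1_W,e)\\
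\mathrm{All}(H\{f\},\psi)&=\forall p\in H.\ \mathrm{All}(f(H_p),\ \psi\odot\mathrm{dep}\,p)\\
\mathrm{Eq}(\mathrm{ret}\,e,\mathrm{ret}\,e')&=(e=e')\\
\mathrm{Eq}(H\{f\},\mathrm{ret}\,e)&=\big(\mathrm{sh}\,H=\iota\wedge\mathrm{Eq}(f(H_{p_0}),\mathrm{ret}\,e)\big)\quad\text{and symmetrically}\\
\mathrm{Eq}(H\{f\},H'\{g\})&=\big(\mathrm{sh}\,H=\iota\wedge\mathrm{Eq}(f(H_{p_0}),H'\{g\})\big)\\
&\quad\vee\big(\mathrm{sh}\,H'=\iota\wedge\mathrm{Eq}(H\{f\},g(H'_{p_0}))\big)\\
&\quad\vee\big(\mathrm{sh}\,H=\mathrm{sh}\,H'\wedge\forall p\in H.\ \mathrm{Eq}(f(H_p),g(H'_p))\big).
\end{aligned}$$
A conditional in any argument is split as $(\varphi\wedge\cdots)\vee(\neg\varphi\wedge\cdots)$. The recursion terminates because the total size of the normal forms, ignoring data, decreases.

By Lemma 2.2(c), $\mathrm{All}(N,\psi)$ says that $\psi$ holds throughout $\mathrm{occ}\,N$. The formula $\mathrm{Eq}(N,N')$ says that $N=N'$. Indeed, a head of shape $\iota$ is eliminated by (K2). A head of any other shape supplies the root constructor of its side, and two such trees are equal exactly when their roots and children are equal.

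Obtain $C^\circ$ by normalizing all expressions and using $\mathrm{Eq}$ and $\mathrm{All}$ for equations and occurrence quantifiers. A frame satisfies $C^\circ$ exactly when its valuation satisfies $C$. The translation has two further properties.

1. Every quantifier over positions is universal and occurs positively. There are no quantifiers over shapes.
2. No bound data variable occurs in an argument of $\mathrm{own}$, $\mathrm{dep}$, $\mathrm{sh}_X$ or $\mathrm{lab}_X$. This holds because the heads inside a check $\forall y.C$ have no parameters.

**Step 4: finitely many positions.** Write $\neg B$ as a disjunction of conjunctions of checks and negated checks, and treat each conjunction separately. Translate it, regarding its free data variables as constants. In a negated check, the quantifiers $\forall p$ and $\forall y$ become existential. Move them to the front and replace them by fresh constants. Let $p_0,\dots,p_r$ be all the position constants of the resulting formula $\Psi$.

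The remaining position quantifiers of $\Psi$ are universal and positive, and no function symbol returns a position. So if a frame satisfies $\Psi$, it still does after $P$ is cut down to the values of $p_0,\dots,p_r$. The cut-down structure is again a frame.

Form $\Psi'$ by replacing each $\forall p$ with a conjunction over $p_0,\dots,p_r$ and adding
$$\mathrm{own}\,p_0=\iota,\qquad\mathrm{dep}\,p_0=1_W,\qquad\mathrm{own}\,p_i=\iota\to p_i=p_0\quad(i\le r).$$
Then $\Psi$ holds in some frame exactly when $\Psi'$ holds under some interpretation of $S$, $P$ and the new symbols. For the backward implication, restrict $P$ to its named elements.

**Step 5: elimination.** By property 2, the new function symbols in $\Psi'$ are applied only to closed terms. Apply Ackermann's reduction [15]: replace these applications, innermost first, by fresh constants, and require equal arguments to give equal results.

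Constants of sorts $S$ and $P$ now occur only in equations between one another. Enumerate their finitely many equality patterns. Each pattern leaves a formula of $\mathbb D$, whose existential closure is decidable by assumption.

When one of these closures is true, we can take $S$ and $P$ to consist of the named elements and extend the functions arbitrarily. This gives a counterexample over a finite signature. ∎

### 4.1 Testing on the Lambda Calculus

**Corollary 4.3.** Consider a locally nameless law whose expressions are built from term variables, $\mathrm{ret}$, $\mathrm{open}$, $\mathrm{close}$ and $\mathrm{subst}$, and which refers to occurrences only through $\mathrm{LC}$ and $\mathrm{fv}$. If it holds in $\Lambda$, it holds in every syntax. If it is also flat, it holds in every DTM.

*Proof.* A counterexample in a syntax involves at most countably many constructors $c_0,c_1,\dots$. Let $I_k=\mathsf{Lam}^{k+1}(\mathsf{Var}(\mathsf{bvar}\,0))$. Writing application by juxtaposition, define $\varepsilon(\mathsf{Var}\,v)=\mathsf{Var}\,v$ and
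$$\varepsilon(c_k(t_1,\dots,t_n))=I_k\ (\mathsf{Lam}^{d_1}\varepsilon t_1)\cdots(\mathsf{Lam}^{d_n}\varepsilon t_n).$$
The leftmost factor determines $k$, and hence $n$ and the $d_i$, so $\varepsilon$ is injective.

The map $\varepsilon$ preserves the depths of existing occurrences. Its new occurrences are of $\mathsf{bvar}\,0$ at positive depth, and the listed operations and predicates ignore these. So $\varepsilon$ commutes with the operations, and it preserves and reflects $\mathrm{LC}_k$ and $\mathrm{fv}$. It therefore carries the counterexample into $\Lambda$. The last assertion follows from Theorem 3.4. ∎

## 5 Limits of the Axioms

This section uses the locally nameless encoding. Our countermodels are monads $\sum_sA^{|s|}$ in which $\mathrm{ret}\,a$ has the single leaf $a$ and $\mathrm{join}$ concatenates the lists of leaves in order. These are the monads of non-symmetric operads.

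Such a monad is a DTM under the left-to-right traversal and $\mathrm{dec}=\mathrm{map}\,(\lambda a.(0,a))$. The laws relating $\mathrm{dist}$ to $\mathrm{ret}$ and $\mathrm{join}$ hold because both sides sequence the same effects in the same order. The laws involving $\mathrm{dec}$ follow from naturality and $0+0=0$.

### 5.1 An Independent Lemma

Sentence (L4) appears in the Coq developments associated with [5, 6], under names such as `open_rec_term_core`.

**Theorem 5.1.** Sentence (L4) holds in every cancellative DTM, and hence in every syntax, but it fails in some DTM.

*Proof.* Assume the hypothesis of (L4) in a cancellative DTM. By (2.2), both sides are substitutions into $t$. Apply (C1) at any occurrence $(w,\mathsf{bvar}(i+w))$ of $t$. Since $i\ne j$, we obtain $\mathrm{ret}(\mathsf{bvar}(i+w))=u$. Thus $\mathrm{open}_i\,u$ fixes every occurrence of $t$, so it fixes $t$ by Lemma 2.2(a) and (b).

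For the countermodel, take lists with a Boolean flag: $TA=\{\bot,\top\}\times\mathrm{list}\,A$. Put $\mathrm{ret}\,a=(\bot,[a])$, and let $\mathrm{join}$ concatenate the inner lists and take the disjunction of all flags. Choose $i=0$, $j=1$ and
$$t=(\bot,[\mathsf{bvar}\,0,\mathsf{bvar}\,1]),\qquad r=(\top,[\,]),\qquad u=(\top,[\mathsf{bvar}\,0]).$$
Both sides of the hypothesis equal $(\top,[\mathsf{bvar}\,0])$. However, $\mathrm{open}_0\,u\,t=(\top,[\mathsf{bvar}\,0,\mathsf{bvar}\,1])\ne t$. ∎

The usual purpose of (L4) is to prove $\mathrm{LC}_0\,t\to\mathrm{open}_k\,u\,t=t$. That consequence is flat and holds in every DTM, so a library can be developed without meeting the gap.

### 5.2 No Finite Repair

Cancellation recovers (L4). One might hope that a few more axioms of the same kind would recover everything.

**Theorem 5.2.** Let $\Gamma$ be a finite set of laws true in every syntax. Some cancellative DTM satisfies $\Gamma$ but violates a law that is true in every syntax and mentions only $\mathrm{subst}$ and $\mathrm{fv}$.

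*Proof.* Write $s\bullet u$ for $\mathrm{subst}\,x\,u\,s$. For $n\ge2$, take plain variables $\ell_j$ for $j\in\mathbb Z/2n$, and $a_j,b_j$ with subscripts read modulo $n$. Let $\Theta_n$ say that, if $x$ occurs in all these terms, then
$$\bigwedge_{j\in\mathbb Z/2n}\ell_j\bullet a_j=\ell_{j+1}\bullet b_j\quad\longrightarrow\quad\ell_0=\ell_n.$$

*The law $\Theta_n$ holds in every syntax.* By Lemma A.1, the terms containing $x$ form a free monoid under $\bullet$, which embeds in a free group. There the hypotheses give $\ell_{j+1}^{-1}\ell_j=b_ja_j^{-1}$. Multiplying over each half of the cycle,
$$\ell_n^{-1}\ell_0=(b_{n-1}a_{n-1}^{-1})\cdots(b_0a_0^{-1})=\ell_0^{-1}\ell_n.$$
So $\ell_n^{-1}\ell_0$ is its own inverse. Free groups are torsion-free, and hence $\ell_0=\ell_n$.

*The law $\Theta_n$ fails in a DTM.* Let $M_n$ be the monoid with generators $\ell_j,a_j,b_j$ and relations $\ell_ja_j=\ell_{j+1}b_j$. Let $T_nA=M_n\times A$ be its writer monad. Interpret each variable of $\Theta_n$ by the corresponding generator paired with $\mathsf{fvar}\,x$. The hypotheses hold, but $\ell_0\ne\ell_n$ by Lemma A.2.

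*For large $n$, the DTM $T_n$ is cancellative and satisfies $\Gamma$.* Add (C1) and (C2) to $\Gamma$. Choose $n\geq 2$ greater than the number of textual occurrences of term variables in any law of $\Gamma$. Suppose that one of these laws fails in $T_n$ under $\rho$.

Every element of $T_nV$ has exactly one occurrence, and variables with parameters never lie inside a check $\forall y.C$. So evaluating the matrix consults at most one value for each textual occurrence of a term variable. Reset the monoid component of all other values to $1$. The matrix is still false, and $\rho$ now takes values in $M'\times V$, where $M'\subseteq M_n$ is a submonoid with fewer than $n$ generators.

By Lemma A.2, $M'$ embeds in a free monoid $\Delta^*$. The induced injection $M'\times V\to\Delta^*\times V$ preserves $\mathrm{ret}$, $\mathrm{sub}$ and $\mathrm{occ}$. The matrix has no quantifiers over terms, so the law fails in $\Delta^*\times-$. But this DTM is the syntax with one unary, non-binding constructor for each letter of $\Delta$, contradicting the assumption on $\Gamma$. ∎

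### 5.3 Undecidability

**Theorem 5.3.** Let $\mathcal K$ be any class of DTMs containing $\Lambda$. The set of laws true throughout $\mathcal K$ is not recursively enumerable. If all members of $\mathcal K$ are cancellative, this is already so for laws with one equational hypothesis.

*Proof.* Fix distinct atoms $x,z$, and let $D_x(t)=\{w:(w,\mathsf{fvar}\,x)\in\mathrm{occ}\,t\}$. By Lemma 2.2(c),
$$D_x(\mathrm{subst}\,z\,u\,s)=D_x(s)\cup\big(D_z(s)+D_x(u)\big).$$
For positive integers $m,q$, let $R(m,q,s,t)$ be the conjunction of
$$D_x(s)=\{0\},\qquad D_z(s)=\{m\},\qquad D_z(t)=\{q\},\qquad\mathrm{subst}\,z\,t\,s=\mathrm{subst}\,z\,s\,t.$$
This is a Boolean combination of checks.

Suppose $R$ holds in some DTM, and put $D=D_x(t)$. Applying $D_x$ to the last equation gives
$$\{0\}\cup(m+D)=D\cup\{q\}.$$
Thus $0\in D$, and every nonzero element of $D$ lies in $m+D$. Since $D$ is finite, $D=\{0,m,\dots,km\}$ for some $k$. The equation then forces $q=(k+1)m$. So $m$ divides $q$, and $D$ consists of the multiples of $m$ below $q$.

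Now consider
$$R(m,q,s,t)\ \wedge\ R(m+1,q,s',t')\ \wedge\ D_x(t)\cap D_x(t')\subseteq\{0\}.\tag{5.1}$$
The last conjunct is a check with two occurrence quantifiers. In any DTM, (5.1) makes $q$ the least common multiple of $m$ and $m+1$, so $q=m(m+1)$.

Conversely, if $q=m(m+1)$, then (5.1) has a solution in $\Lambda$. Take $s=\mathsf{App}(x,\mathsf{Lam}^mz)$ and $s'=\mathsf{App}(x,\mathsf{Lam}^{m+1}z)$. Let $t$ be the $(m+1)$-th power of $s$, and $t'$ the $m$-th power of $s'$, under substitution for $z$.

With $Q(m)=m(m+1)$, we have $2ab+Q(a)+Q(b)=Q(a+b)$. So any polynomial equation over the positive integers can be effectively rewritten as a conjunction of linear constraints and copies of (5.1), using fresh variables. Include $x\neq z$ and the positivity conditions in this conjunction.

The universal closure of its negation is a law. That law holds in every DTM if the polynomial equation is unsolvable, and it fails in $\Lambda$ otherwise. The unsolvable equations are not recursively enumerable, by Matiyasevich's theorem [19].

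For the last assertion, let $E_i=E'_i$, for $1\le i\le r$, be the equational hypotheses. Use conditionals to define $f$ and $f'$ that send $(w,\mathsf{bvar}\,i)$ to $E_i$ and $E_i'$ respectively, and every other $(w,v)$ to $\mathrm{ret}\,v$. Replace the hypotheses by $\mathrm{sub}\,f\,t_0=\mathrm{sub}\,f'\,t_0$, where $t_0$ is a fresh variable in which each such $\mathsf{bvar}\,i$ is required to occur. By (C1), this equation is equivalent to the original list, and $\Lambda$ contains a suitable $t_0$. ∎

## 6 Related Work

DTMs and their occurrence-based reasoning principles are due to Dunn, Tannen and Zdancewic [1, 2]. In particular, Tealeaves proves equations by comparing substitutions at each occurrence, which is the converse of (C1). Dunn's thesis [3] carries the programme further, to named syntax. Lemma 2.2 is a direct consequence of the representation theorems of Bird et al. [7] and Jaskelioff and O'Connor [8], and we claim no novelty for it.

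The closest precedent for Theorems 3.4 and 4.2 is the work of Schäfer, Smolka and Tebbi [9], who prove completeness and decidability for the equations of de Bruijn substitution algebra. Their expressions may mention lambda calculus constructors, which ours do not. Our logic instead allows side conditions, arithmetic on indices, equational hypotheses and user-defined operations.

Gabbay and Mathijssen [10] give a complete and decidable theory of capture-avoiding substitution, for equations under freshness assumptions. Pitts [11] axiomatizes opening and closing by atoms. His later well-scoped library [12] also lists properties of substitution of terms, and explicitly makes no completeness claim for that list.

Several classical ideas enter the proofs. Passing from $\widehat T$ to $T$ extends the preservation of positive sentences by surjective homomorphisms [13], with the section $\gamma$ accounting for hypotheses. Step 4 of Theorem 4.2 is a Bernays–Schönfinkel argument, similar to the instantiation method for arrays [14]. Theorem 5.2 is modelled on Mal'cev's theorem that embeddability of semigroups in groups has no finite axiomatization [16].

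Theorem 5.3 is related to Goldfarb's undecidability theorem for second-order unification [18], whose instances may use function symbols of the object language. Defining multiplication from least common multiples is an old device; see [20].

## 7 Conclusion and Future Work

For flat sentences, the DTM axioms imply everything that is true of all syntaxes. Two cancellation axioms extend this to aligned sentences, and aligned laws about locally nameless or de Bruijn terms can be decided mechanically. With unrestricted equational hypotheses, there is neither a finite basis of laws nor an algorithm.

Flatness and alignment are sufficient conditions, and other useful classes of hypotheses may exist. We have not determined the complexity of the decision problem, nor treated multisorted DTMs or binder renaming. A natural next step is to implement Theorem 4.2 as a certified tactic that returns either a generic proof or a counterexample.

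## A Appendix

The first lemma is known for first-order terms (see, for example, [21]). We include a proof for convenience.

**Lemma A.1.** In any syntax, the terms containing the atom $x$ form a free monoid under $s\bullet u=\mathrm{subst}\,x\,u\,s$.

*Proof.* They form a monoid with unit $x$. By Levi's theorem [17], a monoid is free if it has the following two properties.

- It has a homomorphism to $(\mathbb N,+)$ that vanishes only at the unit.
- Whenever $su=s'u'$, there is a $c$ with $s=s'c$ and $u'=cu$, or with $s'=sc$ and $u=cu'$.

For the homomorphism, take the least number of edges from the root to a leaf $x$.

For the second property, let $r=s\bullet u=s'\bullet u'$, and assume by symmetry that $u$ has no more nodes than $u'$. Each leaf $x$ of $r$ lies in a substituted copy of $u$ and in a substituted copy of $u'$. Subtrees that share a leaf are nested, so every substituted copy of $u$ lies inside a substituted copy of $u'$.

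Any subtree of $r$ equal to $u$ contains a leaf $x$. It is therefore nested with a substituted copy of $u$, and coincides with that copy because they have the same size. Hence replacing all subtrees of $r$ equal to $u$ by $x$ gives $s$.

Let $c$ be the result of the same replacement in $u'$. Then $c$ contains $x$, and $u'=c\bullet u$ and $s=s'\bullet c$. ∎

**Lemma A.2.** In the monoid $M_n$ of Theorem 5.2 we have $\ell_0\ne\ell_n$. Every submonoid of $M_n$ with fewer than $n$ generators embeds in a free monoid.

*Proof.* Orient the relations as $\ell_ja_j\to\ell_{j+1}b_j$. Each step removes a letter $a_j$, and the left-hand sides do not overlap. So each element is represented by a unique irreducible word. In particular, $\ell_0\ne\ell_n$.

Given fewer than $n$ elements, some $a_i$ begins none of their irreducible words. Shifting all subscripts is a symmetry of the rewriting system, so we may assume $i=n-1$. Let $M'$ be the set of elements whose irreducible word does not begin with $a_{n-1}$.

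The product of two irreducible words becomes irreducible after at most one step, taken at the junction. It follows that $M'$ is a submonoid. For a product of words in $M'$, that step never involves $a_{n-1}$.

Define a homomorphism $h$ from words to the free monoid on letters $\alpha,\beta,c_j,a_j$. For $0\le j<n$, put
$$h(\ell_j)=\alpha\,c_{n-2}c_{n-3}\cdots c_j,\qquad h(\ell_{n+j})=\beta\,c_{n-2}c_{n-3}\cdots c_j,\qquad h(a_j)=a_j,\qquad h(b_j)=c_ja_j.$$
The run of $c$'s is empty when $j=n-1$. The map $h$ respects every relation that does not involve $a_{n-1}$. Applying it to irreducible words therefore defines a homomorphism on $M'$.

It remains to show that $h$ is injective on irreducible words. No letter has empty image, so by induction on length it suffices to recover the last letter of a nonempty irreducible word $u$ from $h(u)$.

- If $h(u)$ ends in $\alpha$, $\beta$ or some $c_j$, then the last letter of $u$ is some $\ell_k$. Its image is the suffix starting at the last $\alpha$ or $\beta$, and this determines $k$.
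- If $h(u)$ ends in $a_j$, then the last letter of $u$ is $a_j$ or $b_j$. It is $b_j$ exactly when $h(u)$ ends in $c_ja_j$. Indeed, only $\ell_j$ and $\ell_{n+j}$ can have images ending in $c_j$, and neither can precede $a_j$ in an irreducible word.

Thus $M'$, and with it the given submonoid, embeds in a free monoid. ∎
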